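# SOLVABILITY OF NONCONVEX VARIATIONAL PROBLEMS: A DICHOTOMY FOR STRONGLY MONOTONE LIPSCHITZ OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a strongly monotone Lipschitz operator on an infinite dimensional Hilbert space. We prove that $0\in F(x)+N(C;x)$ is solvable on every weakly closed uniformly prox-regular set $C$ if and only if $F$ has an ordinal potential, that is, $F$ is a generalized gradient up to a bounded positive factor. In that case the projection algorithm finds an $\varepsilon$-solution in $O(\varepsilon^{-2})$ steps on every uniformly prox-regular set. Otherwise there is a smooth weakly compact body, arbitrarily $C^1$-close to a ball, on which the residual is bounded away from zero. We also obtain consequences for finite dimensional problems and for moving sets.

*Key words and phrases:* Prox-regularity, Variational inequality, Projection algorithm, Integrability.

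2020 *Mathematics Subject Classification.* 49J40, 49J52, 47H05, 90C60.

## 1. INTRODUCTION

Variational inequalities owe much of their usefulness to the fact that they need not come from a minimization problem. Let $H$ be a real Hilbert space and let $F:H\to H$ be strongly monotone and Lipschitz. By Stampacchia's theorem [14] and its standard nonlinear version, the problem

$$\text{(VI)}\qquad \text{find } x^*\in C \text{ with } \langle F(x^*),x-x^*\rangle\ge0 \text{ for all } x\in C$$

has a solution on every nonempty closed convex set $C$, whether or not $F$ is a gradient.

Bounkhel, Tadj and Hamdi [4] carried the projection method for (VI) over to uniformly prox-regular sets, a class that contains the $C^{1,1}$ deformations of convex sets. Their problem is

$$\text{(NVP)}\qquad \text{find } x^*\in C \text{ with } -F(x^*)\in N(C;x^*).$$

Their step size conditions force $\|F\|$ to be small along the iterates, compared with the prox-regularity constant (see Remark 3.8). Balashov [2] proved linear convergence for gradients of strongly convex functions when that constant is large enough. Such hypotheses make the nonconvexity of $C$ a perturbation that strong monotonicity can absorb. They leave open which operators allow (NVP) to be solved on all sets, as (VI) can be.

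We answer this question for strongly monotone Lipschitz operators on an infinite dimensional space. Exactly one of the following holds (Theorem 3.1).

1. $F$ has an ordinal potential, so that (NVP) is the stationarity condition of a minimization problem. Then (NVP) has a solution on every weakly closed uniformly prox-regular set, and the projection algorithm drives the residual to zero on every uniformly prox-regular set. No smallness condition is needed.
2. There is a smooth, weakly compact, uniformly prox-regular body, as close to a ball as we wish in the $C^1$ sense, on which the residual of (NVP) is bounded away from zero.

For a coercive affine operator $F(x)=Ax-y$, the first case occurs only if $A=A^*$. An arbitrarily small skew part of rank two is enough to produce the second. In finite dimensions Brouwer's theorem gives solutions on such bodies, but we show that, in the second case, finding them by projections of nearby points takes exponentially many steps. For the moving sets of [4, Section 4], existence in infinite dimensions fails for every strongly monotone Lipschitz operator, including the identity.

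Two lines of earlier work are close to ours. The link between closed transversal curves and integrating factors is classical in consumer theory, see Ville [15] and Hurwicz and Richter [8]. A recent finite dimensional result on quasi-convex potentials is [6], and Frobenius' theorem for Lipschitz distributions is proved in [13]. Theorem 3.2 below is a global, dimension-free form of these ideas.

Lipschitz fields on a Hilbert ball without approximate zeros go back to Nowak [11], Benyamini and Sternfeld [3], and Lin and Sternfeld [9]. Bounded tubes of infinite length were used by Azagra and Jiménez-Sevilla [1], and we borrow this device, together with Nash's rapid spirals [10]. In those counterexamples the map is designed for the purpose. The main new point here, Theorem 3.4, is that the operator is prescribed and may be a gradient plus a linear map of rank two. Only the set is at our disposal, and it is kept weakly compact and nearly round.

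Section 2 contains the definitions. Section 3 proves the dichotomy. Section 4 treats finite dimensional problems and moving sets.

## 2. PRELIMINARIES

All constraint sets are nonempty and closed. We write $d_C$ for the distance to $C$, $N(C;x)$ for the proximal normal cone, and $\pi_E$ for the orthogonal projection onto a closed subspace $E$. We put $F_E:=\pi_EF|_E$.

**Definition 2.1.** A set $C$ is *$r$-prox-regular*, where $r\in(0,+\infty]$, if
$$\langle \xi,x'-x\rangle\le\frac{\|\xi\|}{2r}\|x'-x\|^2\qquad\text{for all }x,x'\in C,\ \xi\in N(C;x).$$
It is *uniformly prox-regular* if this holds for some $r$.

**Proposition 2.1** ([5, 12]). *Let $C$ be $r$-prox-regular. Every $z$ with $d_C(z)<r$ has a unique nearest point $Proj_C(z)$. It is the only $x\in C$ with $z-x\in N(C;x)$ and $\|z-x\|<r$.*

The *residual* of (NVP) at $x\in C$ is
$$\mathcal R(x):=d\big(-F(x),N(C;x)\big),$$
and $x$ is an *$\varepsilon$-solution* if $\mathcal R(x)<\varepsilon$.

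The operators in [4] are set-valued. However, a monotone Hausdorff continuous map on all of $H$ is single-valued. Indeed, for $y,y'\in F(x)$, take $y_t\in F(x+t(y-y'))$ with $y_t\to y'$ as $t\downarrow0$. Then $\langle y_t-y,y-y'\rangle\ge0$ gives $y=y'$. We therefore consider single-valued operators.

**Definition 2.2.** Let $0<\eta\le1/4$. An *$\eta$-round body* is the image, under a translation and a dilation, of a set
$$\{x\in H:\ \|x\|^2+b(x)\le1\},\tag{2.1}$$
where $b$ is $C^\infty$, $D^2b$ is bounded, and $|b|+\|\nabla b\|\le\eta$.

The set (2.1) is star-shaped and radially homeomorphic to the ball. At a boundary point the normal cone is generated by $2x+\nabla b(x)$, which has norm at least $1$. By Taylor's formula, the set is $r$-prox-regular with $1/r=\sup\|D^2b\|$.

**Definition 2.3.** A continuous function $f:H\to\mathbb R$ is an *ordinal potential* of $F$, with constant $K\ge1$, if for every $x$
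$$f(x+d)-f(x)=\mu(x,d)\langle F(x),d\rangle+o(\|d\|)\quad\text{as }d\to0,\qquad 1\le\mu(x,d)\le K.$$

For differentiable $f$ this says that $\nabla f=\mu F$ with $1\le\mu\le K$.

**Definition 2.4.** A point $x_0$ is a *twist point* of $F$ if $F(x_0)\ne0$ and there is a two dimensional subspace $P\perp F(x_0)$ such that the map $P\ni w\mapsto\pi_PF(x_0+w)$ is differentiable at $0$ with a nonsymmetric derivative.

## 3. MAIN RESULTS

**Assumptions $\mathcal A_1$.**

1. $F:H\to H$ is strongly monotone with constant $\alpha>0$.
2. $F$ is Lipschitz with constant $\beta$.

Under $\mathcal A_1$, $F$ is bijective, and we denote its zero by $u$. For an $r$-prox-regular set $C$ we use the iteration of [4] with a different step size.

**Algorithm 3.1.**

1. Choose $x^0\in C$.
2. For $n\ge0$, put $\rho_n=\min\left\{\frac1{4\beta},\frac r{2\|F(x^n)\|}\right\}$ and $x^{n+1}=Proj_C(x^n-\rho_nF(x^n))$.

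**Theorem 3.1.** *Let $H$ be infinite dimensional, assume $\mathcal A_1$, and fix $\eta\in(0,1/4]$. The following are equivalent.*

*(a) (NVP) has a solution on every weakly compact $\eta$-round body.*

*(b) $\inf_C\mathcal R=0$ on every weakly compact $\eta$-round body $C$.*

*(c) $F$ has no twist point.*

*(d) $F$ has an ordinal potential.*

*(e) On every uniformly prox-regular set and from every starting point, Algorithm 3.1 satisfies $\sum_n\mathcal R(x^n)^2<\infty$.*

*(f) (NVP) has a solution on every weakly closed uniformly prox-regular set.*

The proof occupies the next two subsections.

### 3.1. $F$ Strongly Monotone

**Theorem 3.2.** *Let $\dim H\ge3$ and assume $\mathcal A_1$. If $F$ has no twist point, then it has an ordinal potential whose constant $K$ depends only on $\beta/\alpha$.*

*Proof.* We may assume $u=0$. Put $q=\beta/\alpha$ and
$$a(t,y)=\frac{F(\mathrm e^ty)}{\langle F(\mathrm e^ty),y\rangle},\qquad t\in\mathbb R,\ y\ne0.$$
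This map is locally Lipschitz, and $\langle a,y\rangle=1$. By $\mathcal A_1$, it has norm at most $q/\|y\|$ and is Lipschitz in $t$ with constant $(q+q^2)/\|y\|$.

Let $c:[0,1]\to H\setminus\{0\}$ be a piecewise smooth path lying in a finite dimensional subspace. The *transport* along $c$ is the map $t(0)\mapsto t(1)$ defined by
$$t'(s)=-\langle a(t(s),c(s)),c'(s)\rangle.\tag{3.1}$$
We claim that it depends only on the endpoints of $c$.

Two such paths lie in a subspace $E$ with $3\le\dim E<\infty$. After reparametrization they are joined in $E\setminus\{0\}$ by a smooth homotopy $c(s,\tau)$ with fixed endpoints. To prove the claim we may replace $F$ by $F_E$.

The form $\Theta=dt+\langle a,dy\rangle$ is the pullback of $\langle F(x),dx\rangle/\langle F(x),x\rangle$ under $x=\mathrm e^ty$. Its kernel consists of the vectors $\hat\xi=(-\langle a,\xi\rangle,\xi)$. By Rademacher's theorem and the absence of twist points, $DF_E(x)$ is symmetric on $E\cap F(x)^\perp$ for almost every $x$. Hence $d\Theta$ vanishes on $\ker\Theta$ almost everywhere, that is,
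$$\Omega(\xi,\xi'):=\langle Da\,\hat\xi,\xi'\rangle-\langle Da\,\hat\xi',\xi\rangle=0.$$

Let $a^\epsilon$ be a mollification of $a$, and let $\Omega^\epsilon$ be the same expression formed with $a^\epsilon$. The only nonlinear terms of $\Omega$ have the form $a_i\partial_ta_j$, and
$$a_i^\epsilon(\partial_ta_j)^\epsilon-(a_i\partial_ta_j)^\epsilon=O(\epsilon)$$
on compact sets. Thus $\Omega^\epsilon=O(\epsilon)$ on compact sets.

Solve (3.1) with $a^\epsilon$ along $c(\cdot,\tau)$, starting from a fixed value. The solutions $t(s,\tau)$ are uniformly bounded. Differentiation shows that $z=t_\tau+\langle a^\epsilon,c_\tau\rangle$ satisfies
$$z_s=-\langle\partial_ta^\epsilon,c_s\rangle z+\Omega^\epsilon(c_s,c_\tau),\qquad z(0,\tau)=0.$$
By Gronwall's inequality, $t_\tau(1,\tau)=z(1,\tau)=O(\epsilon)$. Letting $\epsilon\to0$ proves the claim.

Fix a unit vector $y_0$. Let $T_x$ be the transport from $x$ to $y_0$, and put $\ell(x)=T_x(0)$. Transport along a radius gives $T_x(t)=\ell(\mathrm e^tx)$. Every unit vector is joined to $y_0$ by a circular arc of length at most $\pi$ on the unit sphere. Therefore
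$$\big|\ell(x)-\log\|x\|\big|\le\pi q,$$
and the difference quotients of every $T_x$ lie in $[1/k,k]$, where $k=\mathrm e^{\pi(q+q^2)}$.

Transport along the segment from $x+d$ to $x$ sends $0$ to $\langle a(0,x),d\rangle+O(\|d\|^2)$. It follows that
$$\ell(x+d)-\ell(x)=\lambda\,\frac{\langle F(x),d\rangle}{\langle F(x),x\rangle}+O(\|d\|^2)\quad\text{for some }\lambda\in[1/k,k].$$
So $f_0=\mathrm e^{2\ell}$, with $f_0(0)=0$, is continuous and has the expansion of Definition 2.3 with
$$\frac{2\mathrm e^{-2\pi q}}{k\beta}\le\mu\le\frac{2k\,\mathrm e^{2\pi q}}{\alpha}.$$
At $x=0$ the expansion holds because $f_0(d)=O(\|d\|^2)$. Dividing $f_0$ by the lower bound finishes the proof. □

**Theorem 3.3.** *Assume $\mathcal A_1$, and let $F$ have an ordinal potential with constant $K$. Let $C$ be $r$-prox-regular and put*
$$D=\|x^0-u\|,\qquad\rho_*=\min\left\{\frac1{4\beta},\frac r{2\beta D\sqrt{K\beta/\alpha}}\right\}.$$
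*Then Algorithm 3.1 is well defined and*
$$\sum_{n\ge1}\mathcal R(x^n)^2\le\frac{4K\beta D^2}{\rho_*}.$$
*In particular it reaches an $\varepsilon$-solution within $O(\varepsilon^{-2})$ steps. If $C$ is weakly closed, then (NVP) has a solution.*

*Proof.* The algorithm is well defined because $\rho_n\|F(x^n)\|<r$. Normalize the potential by $f(u)=0$. The right Dini derivatives of $t\mapsto f(x+td)$ lie between $\langle F(x+td),d\rangle$ and $K$ times this number. Integrating along radii gives
$$\tfrac\alpha2\|x-u\|^2\le f(x)\le\tfrac{K\beta}2\|x-u\|^2.\tag{3.2}$$

Put $d_n=x^{n+1}-x^n$. Comparing $x^{n+1}$ with $x^n$ in the definition of the projection yields $\langle F(x^n),d_n\rangle\le-\|d_n\|^2/(2\rho_n)$. Since $\beta\le1/(4\rho_n)$,
$$\langle F(x^n+td_n),d_n\rangle\le-\frac{\|d_n\|^2}{4\rho_n}\qquad(0\le t\le1).$$
Hence
$$f(x^{n+1})\le f(x^n)-\frac{\|d_n\|^2}{4\rho_n}.\tag{3.3}$$
By (3.2), $\|x^n-u\|\le D\sqrt{K\beta/\alpha}$, so $\rho_n\ge\rho_*$. Moreover $-F(x^n)-d_n/\rho_n\in N(C;x^{n+1})$, which gives $\mathcal R(x^{n+1})\le5\|d_n\|/(4\rho_n)$. Summing (3.3) proves the estimate.

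Since $t\mapsto\langle F(x+td),d\rangle$ is increasing, $f$ first decreases and then increases along each line. Its sublevel sets are therefore convex, and they are closed and bounded. If $C$ is weakly closed, $f$ has a minimizer $x^0$ on $C$. Then (3.3) forces $d_0=0$, so $-F(x^0)\in N(C;x^0)$. □

### 3.2. $F$ Not Necessarily Strongly Monotone

The converse needs no monotonicity.

**Assumptions $\mathcal A_2$.**

1. $H$ is infinite dimensional and $F:H\to H$ is Lipschitz with constant $\beta$.
2. $F$ has a twist point $x_0$, with associated plane $P$.

**Theorem 3.4.** *Assume $\mathcal A_2$. There is $r>0$ such that, for every $\eta\in(0,1/4]$, some weakly compact $r$-prox-regular $\eta$-round body $C$ satisfies $\inf_C\mathcal R>0$.*

We shall take a ball on which $x_0$ is the only solution, and remove this solution by a small bump. The bump is built around a bounded curve of infinite length. For use in Section 4, we also allow curves of finite length.

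Let $V$ be a Hilbert space and let $L\ge3$ be an integer or $\infty$. A family of unit vectors $(e_j)_{|j|\le L+1}$ in $V$ is *admissible* if $|\langle e_i,e_j\rangle|\le1/14$ for $i\ne j$. Let $\psi(t)=\exp(-t^2/(4-t^2))$ for $|t|<2$, and $\psi(t)=0$ otherwise. For real $t$ with $|t|\le L$, put
$$\sigma(t)=\sum_j\psi(t-j)e_j,\qquad\gamma(t)=\sigma(t)-\sigma(0).$$
At most four terms of the sum are nonzero. Thus $\|\sigma\|\le4$, $\|\gamma\|\le8$, and each derivative of $\gamma$ is bounded by an absolute constant. Let $d(v)$ be the distance from $v$ to the curve $\gamma$.

**Lemma 3.5.** *There are absolute constants $c,\delta_0\in(0,1)$ such that the following hold for every admissible family.*

*(i) If $k(t-t')\ge0$, then $\|\gamma(t)-\gamma(t')+k\gamma'(t)\|\ge c\min\{|t-t'|,1\}$.*

*(ii) If $d(v)<\delta_0$, then $v$ has a unique nearest point $\gamma(t(v))$, and $t(\cdot)$ is continuous. Where $|t(v)|<L$, the function $t(\cdot)$ is smooth, and each of its derivatives is bounded by an absolute constant. At such points, $\zeta=v-\gamma(t(v))$ is orthogonal to $\gamma'(t(v))$, $\nabla d^2=2\zeta$, and $\nabla t$ is a positive multiple of $\gamma'(t(v))$ with $\|\nabla t\|\ge c$.*

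*Proof.* (i) By symmetry, let $t>t'$ and $k\ge0$. Choose $j$ with $t'-j\in[1/2,3/2]$. The coefficient of $e_j$ in our vector is
$$\psi(t-j)-\psi(t'-j)+k\psi'(t-j)\le-c'\min\{t-t',1\},$$
with $c'>0$ absolute, because $\psi'\le0$ on $[0,\infty)$ and $\psi'<0$ on $[1/2,7/4]$. The vector involves at most eight of the $e_i$, whose Gram matrix is at least $I/2$. This proves (i), and also $\|\gamma'\|\ge c$.

(ii) For small $\delta_0$, part (i) confines the parameters with $\|v-\gamma(t)\|<\delta_0$ to an interval of length at most $2\delta_0/c$. On it, the second derivative of $\frac12\|v-\gamma(t)\|^2$ is $\|\gamma'\|^2+O(\delta_0)\ge c^2/2$. This gives existence, uniqueness and continuity. The implicit function theorem, applied to $\langle v-\gamma(t),\gamma'(t)\rangle=0$, gives
$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle\zeta,\gamma''\rangle}.$$
The remaining assertions follow, after decreasing $c$. □

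Fix an absolute constant $\delta>0$ so small that, with $\tau=6\delta/c$,
$$\delta\le\tfrac1{40},\qquad6\delta<\delta_0,\qquad\tau\le1,\qquad\tau^2\sup\|\gamma''\|\le4\delta,\qquad10\delta+20\sqrt\delta<c.\tag{3.4}$$
The ends of the tube around $\gamma$ form the set
$$Z=\{v:\ d(v)\le5\delta,\ |t(v)|\ge L-2\},$$
which is empty when $L=\infty$.

**Lemma 3.6.** *Let $W=P\oplus V$ be an orthogonal sum with $\dim P=2$, and fix an admissible family in $V$. Let $A:P\to P$ be linear and nonsymmetric, with $\|A\|\le1/8$. There are $\theta\in(0,1/4)$ and a $C^\infty$ function $\phi:W\to\mathbb R$ with the following properties.*

*(i) $\phi(\xi)=0$ for $\|\xi\|\ge15$. The number $\theta$, and bounds for $\phi$, $\nabla\phi$ and $D^2\phi$, depend only on $A$.*

*(ii) Let $G:W\to W$ be $\frac18$-Lipschitz, with $G(0)=0$ and $\|\pi_PG(w)-Aw\|\le\theta$ for $w\in P$, $\|w\|\le1$. Then*
$$\|\xi+G(\xi)+\nabla\phi(\xi)\|\ge\theta\qquad\text{whenever }\pi_V\xi/\theta\notin Z.$$

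*(iii) $\phi$ is weakly sequentially lower semicontinuous.*

*Proof.* **Step 1: a field on $V$.** Put $p_0=\sqrt{10/c}$. Fix smooth functions on $[0,\infty)$ as follows.

- $h$ is constant near $0$ and vanishes on $[4\delta,\infty)$, with $0\le h'\le10$ and $h'=10$ on $[\delta,3\delta]$. Thus $-40\delta\le h\le0$.
- $p_1$ equals $p_0$ on $[0,\delta]$ and has support in $[0,2\delta)$.
- $p_2$ equals $p_0$ on $[3\delta,4\delta]$ and has support in $(2\delta,5\delta)$.
- $p_3$ equals $0$ on $[0,\tau/2]$ and $1$ on $[\tau,\infty)$.

Writing $d=d(v)$ and $t=t(v)$, define
$$(p,\vartheta)=\begin{cases}(p_1(d),\,-t),&d\le2\delta,\\ (p_2(d)p_3(|t|),\,|t|),&2\delta<d\le5\delta,\end{cases}$$
and $p=0$ for $d>5\delta$. If $L<\infty$, multiply $h(d)$ and $p$ by a fixed smooth cutoff of $|t|-L$, with values in $[0,1]$, equal to $1$ for $|t|\le L-2$ and to $0$ for $|t|\ge L-1$. This changes nothing outside $Z$.

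We claim that the field
$$X(v)=v+\nabla\big(h(d)\big)+p^2\nabla\vartheta$$
satisfies
$$\|X(v)\|\ge\delta\qquad(v\notin Z).\tag{3.5}$$
If $d\ge5\delta$, then $X=v$, and $\|v\|\ge d$ because $\gamma(0)=0$. Otherwise $\|v\|<9$. The second term of $X$ is parallel to $\zeta$, and the third is parallel to $\gamma'(t)\perp\zeta$. There are four cases.

- If $d\le\delta$, or if $3\delta\le d\le4\delta$ and $|t|\ge\tau$, the component of $X$ along $\gamma'(t)$ has size at least $p_0^2c-9=1$.
- If $\delta\le d\le3\delta$, then $\langle X,\zeta/d\rangle\ge10-9=1$.
- If $3\delta\le d\le5\delta$ and $|t|\le\tau$, then $\|\gamma(t)-t\gamma'(t)\|\le2\delta$ by (3.4). Hence $\langle X,\zeta/d\rangle\ge d-2\delta\ge\delta$.
- If $4\delta\le d\le5\delta$ and $|t|\ge\tau$, then $X=\gamma(t)+k\gamma'(t)+\zeta$ with $kt\ge0$. Lemma 3.5(i) gives $\|X\|\ge c\tau-5\delta=\delta$.

This proves (3.5).

**Step 2: definition of $\phi$.** The map $B=(2I+A)^{-1}$ is nonsymmetric. Choose orthonormal coordinates in $P$ such that
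$$\tfrac12\langle(B^*-B)w,w'\rangle=\omega(w_1w_2'-w_2w_1'),\qquad\omega>0.$$
For $\Lambda>0$ define the smooth maps
$$\Psi(v)=\frac p{\sqrt{\omega\Lambda}}(\cos\Lambda\vartheta,\sin\Lambda\vartheta),\qquad Q(w,v)=h(d)-\langle w,\Psi\rangle+\tfrac12\langle B\Psi,\Psi\rangle.$$
Both vanish for $d\ge5\delta$. Since $\omega(\Psi_1\nabla\Psi_2-\Psi_2\nabla\Psi_1)=p^2\nabla\vartheta$, we have
$$v+\nabla_vQ(w,v)=X(v)\qquad\text{when }w=B\Psi(v).\tag{3.6}$$

We also regard $Q$ as a function $Q(w,t,d)$. Both $\Psi$ and $\partial_d\Psi$ are $O(\Lambda^{-1/2})$. Fix $\Lambda$, depending only on $A$, so large that $\|\Psi\|\le1$ and
$$|Q-h|\le\delta,\qquad|\partial_d(Q-h)|\le\delta\qquad(\|w\|\le12).$$
Note that $\partial_d(Q-h)=0$ for $d\le\delta$. Consequently, for $\|w\|\le12$,
$$-41\delta\le Q\le\delta,\qquad d\mapsto\tfrac12d^2+Q(w,t,d)\ \text{ is nondecreasing}.\tag{3.7}$$

Let $\theta$ be small, to be fixed in Step 3. Write $\xi=w+\theta v$ with $w\in P$ and $v\in V$, and set
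$$\phi_1(\xi)=\tfrac12\|w\|^2+\tfrac12\|v\|^2+Q(w,v),\qquad\phi=g\circ\phi_1.$$
Here $g$ is a fixed smooth nondecreasing function with $g'=1$ on $(-\infty,42]$ and $g=0$ on $[43,\infty)$. We have $\phi_1>43$ if $\|w\|\ge11$ or $\|v\|\ge10$. This gives (i).

**Step 3: proof of (ii).** Put $Y=\xi+G(\xi)+\nabla\phi(\xi)$.

If $\|v\|\ge9$, then $Q$ vanishes nearby and $\langle\nabla\phi,\xi\rangle\ge0$. Thus $\|Y\|\ge\frac78\|\xi\|\ge\theta$.

If $\|v\|\le9$ and $\|w\|\ge1$, then $\langle\nabla\phi,w\rangle=g'(\phi_1)\langle w-\Psi,w\rangle\ge0$. Thus $\|Y\|\ge\|w\|-\frac18(\|w\|+9\theta)\ge\theta$.

Finally let $\|v\|\le9$ and $\|w\|\le1$. Then $\phi_1<42$, so $\nabla\phi=\nabla\phi_1$. Suppose that $\|Y\|<\theta$. With constants depending only on $A$, we have $\pi_PG(\xi)=Aw+O(\theta)$. The $P$-component of $Y$ therefore gives
$$(2I+A)w-\Psi(v)=O(\theta),\qquad\text{that is,}\qquad w=B\Psi(v)+O(\theta).$$
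The $V$-component, multiplied by $\theta$, gives $v+\nabla_vQ(w,v)=O(\theta)$. By (3.6), $X(v)=O(\theta)$. Fix $\theta$ so small that this implies $\|X(v)\|<\delta$. Then $v\in Z$ by (3.5).

**Step 4: proof of (iii).** Let $w_k\to w$ and $v_k\rightharpoonup v$. If $\|w\|>11$ there is nothing to prove, so assume $\|w_k\|\le12$. Passing to a subsequence, let $\|v_k-v\|\to a$. Then $\|v_k\|^2\to\|v\|^2+a^2$. As $g$ is continuous and nondecreasing, it suffices to show, along a further subsequence, that
$$\tfrac12a^2+\liminf Q(w_k,v_k)\ge Q(w,v).\tag{3.8}$$
For $a\ge10\sqrt\delta$ this follows from the first part of (3.7).

Let $a<10\sqrt\delta$ and put $d^*=(d(v)^2+a^2)^{1/2}$. Locally uniformly in $t$,
$$\|v_k-\gamma(t)\|^2\to\|v-\gamma(t)\|^2+a^2.\tag{3.9}$$
In particular, $\limsup d(v_k)\le d^*$.

Suppose that $d(v_k)\ge5\delta$ along a subsequence. Then $Q(w_k,v_k)=0$ and $d^*\ge5\delta$. Inequality (3.8) is trivial if $d(v)\ge5\delta$, and follows from the monotonicity in (3.7) otherwise.

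Suppose instead that $d(v_k)<5\delta$ for all large $k$. By (3.4), the points $\gamma(t(v_k))$ eventually have mutual distances less than $c$. Hence $t(v_k)$ is bounded, by Lemma 3.5(i). Now (3.9) and uniqueness of the nearest point give $t(v_k)\to t(v)$ and $d(v_k)\to d^*$. So $Q(w_k,v_k)\to Q(w,t(v),d^*)$, and (3.8) again follows from (3.7). □

*Proof of Theorem 3.4.* Put $\nu=F(x_0)/\|F(x_0)\|$ and $R=\|F(x_0)\|/(8\beta)$. Replace $F$ by
$$x\mapsto F(x_0+R(x+\nu))/\|F(x_0)\|.$$
Then $F$ is $\frac18$-Lipschitz, $F(-\nu)=\nu$, and $-\nu$ is a twist point with plane $P$. Let $A$ be the corresponding derivative, so that $\|A\|\le1/8$.

Write $W=\nu^\perp=P\oplus V$. Apply Lemma 3.6 to an orthonormal family in $V$, with $L=\infty$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1/2]$ and to $0$ on $[-1/4,\infty)$. For small $s>0$ put
$$b(x)=2s^2\chi(\langle x,\nu\rangle)\,\phi(\pi_Wx/s),\qquad C=\{x:\|x\|^2+b(x)\le1\}.\tag{3.10}$$
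Then $b=O(s^2)$, $\nabla b=O(s)$ and $D^2b=O(1)$. So $C$ is $\eta$-round for small $s$, with a prox-regularity constant independent of $s$. By Lemma 3.6(iii), $\|x\|^2+b(x)$ is weakly sequentially lower semicontinuous. Since $C$ is bounded, it is weakly compact.

We show that $\mathcal R\ge\theta s/2$ on $C$ when $s$ is small. At interior points, $\mathcal R(x)=\|F(x)\|\ge1-\frac18\|x+\nu\|\ge\frac12$.

Let $x$ be a boundary point with $\langle x,\nu\rangle\ge0$ or $\|\pi_Wx\|>15s$. Then $b$ vanishes near $x$, so $\|x\|=1$ and $N(C;x)=\mathbb R_+x$. Also $\|x+\nu\|\ge15s$. For $\mu\ge0$ we have $|1-\mu|\le\|\nu+\mu x\|$, and hence $\|x+\nu\|\le2\|\nu+\mu x\|$. Therefore
$$\|F(x)+\mu x\|\ge\left(\tfrac12-\tfrac18\right)\|x+\nu\|\ge5s.$$

Every other boundary point has the form $x=-\nu+s\xi+O(s^2)$, where $\xi=\pi_Wx/s$ and $\|\xi\|\le15$. Its normal cone is generated by $x+s\nabla\phi(\xi)$. Suppose that, for some $\mu\ge0$,
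$$\|F(x)+\mu(x+s\nabla\phi(\xi))\|<\theta s/2.$$
The $\nu$-component gives $\mu=1+O(s)$. The $W$-component, divided by $s$, then gives
$$\|\xi+G(\xi)+\nabla\phi(\xi)\|<\frac\theta2+O(s),\qquad G(\xi):=\frac{\pi_WF(-\nu+s\xi)}s.$$
The map $G$ is $\frac18$-Lipschitz and $G(0)=0$. As $s\to0$, $\pi_PG$ tends to $A$ uniformly on the unit disc of $P$. For small $s$, Lemma 3.6(ii) therefore yields
$$\pi_Vx/(\theta s)\in Z.\tag{3.11}$$
This is impossible, because $Z$ is empty. □

*Proof of Theorem 3.1.* Theorem 3.4 gives (b)$\Rightarrow$(c), and Theorem 3.2 gives (c)$\Rightarrow$(d). By Theorem 3.3, (d) implies (e) and (f). The implications (e)$\Rightarrow$(b) and (f)$\Rightarrow$(a)$\Rightarrow$(b) are immediate. □

**Corollary 3.7.** *Let $H$ be infinite dimensional and assume $\mathcal A_1$.*

*(i) If $F(x)=Ax-y$ is affine, then the conditions of Theorem 3.1 hold if and only if $A=A^*$.*

*(ii) They hold for all the operators $F-y$, $y\in H$, if and only if $F$ is a gradient.*

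*Proof.* Gradients satisfy (d), so only necessity needs proof.

(i) If $A\ne A^*$, the compression of $A$ to some plane $P$ is nonsymmetric. Since $F$ is onto, there is $x_0$ with $0\ne F(x_0)\perp P$. This is a twist point.

(ii) Let $E$ be finite dimensional, let $F_E$ be differentiable at $x$, and let $P\subset E$ be a plane. Choose $y$ with $0\ne F(x)-y\perp P$. By (c), $DF_E(x)$ is symmetric on $P$. Thus $DF_E$ is symmetric almost everywhere, and $F_E$ is the gradient on $E$ of $x\mapsto\int_0^1\langle F(tx),x\rangle\,dt$. As $E$ is arbitrary, $F$ is a gradient. □

**Remark 3.8.**

1. Theorem 3.4 does not conflict with [4, Theorem 3.1]. In the notation of that paper, where $C$ is $r'$-prox-regular, the step satisfies $\frac{r'}{r'-r}(1-\rho\alpha)<1$ and $\rho\|y^n\|<r$. These inequalities force $\|y^n\|<\alpha r'$.
2. Closeness in $C^1$ cannot be improved to closeness in $C^2$, since (2.1) is convex when $\|D^2b\|\le2$.
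3. Strong monotonicity cannot be weakened to monotonicity in Theorem 3.1. The operator $F(x)=(-x_2,x_1,0,\dots)$ on $\ell^2$ has no twist point, but (NVP) has no solution on the unit circle of the first coordinate plane.

## 4. EXTENSION

### 4.1. $H$ Replaced by a Finite Dimensional Subspace

On a finite dimensional round body, (NVP) has a solution for every continuous operator. This follows from Brouwer's theorem applied to $x\mapsto Proj_C(x-\rho F(x))$ with $\rho$ small. A twist point now obstructs the construction of a solution.

An *$r$-query* at $z$ returns $Proj_C(z)$ if $d_C(z)<r$, and otherwise reports that $d_C(z)\ge r$. This is the access to $C$ used in Algorithm 3.1. The next proof follows the hidden path idea of Hirsch, Papadimitriou and Vavasis [7].

**Theorem 4.1.** *Assume $\mathcal A_2$ and fix $\eta\in(0,1/4]$. There are $r,\varepsilon>0$ and $m_0$ with the following property. Let $E$ be a subspace of finite dimension $m\ge m_0$ containing $x_0$, $F(x_0)$ and $P$. Consider any randomized method that knows $F_E$ and accesses the set through at most $\mathrm e^{m/2000}$ $r$-queries. Then there is an $r$-prox-regular $\eta$-round body in $E$ on which the method returns an $\varepsilon$-solution for $F_E$ with probability less than $1/2$. The centre and radius of the underlying ball do not depend on $E$ and may be given to the method.*

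*Proof.* Normalize as in the proof of Theorem 3.4, and write $E=\mathbb R\nu\oplus P\oplus V$. Take $L=\lfloor\mathrm e^{m/1000}\rfloor$. Each admissible family in $V$ defines a body (3.10), with constants independent of $m$ and of the family. Put $v(x)=\pi_Vx/(\theta s)$ and $\varepsilon=\theta s/2$. The argument leading to (3.11) shows that every $\varepsilon$-solution satisfies $v(x)\in Z$.

Take $r$ so small that all these bodies are $r$-prox-regular. Let $\hat z$ denote the projection of $z$ onto the unit ball. Suppose that $d_C(z)<r$ and $x=Proj_C(z)$. Either $x=z$ and $\|z\|\le1+O(s^2)$, or $\|x\|=1+O(s^2)$ and $z=(1+\mu)x+O(\mu s)$ with $0\le\mu\le2r$. In both cases $\|\hat z-x\|=O(rs+s^2)$. We can therefore fix $r$ and $s$ so small that
$$\|v(\hat z)-v(x)\|\le\delta.\tag{4.1}$$

Say that $z$ *detects* the index $j$ if $y=v(\hat z)+\sigma(0)$ is nonzero and $\langle y,e_j\rangle\ge\|y\|/10$. If $v(\hat z)$ is within $7\delta$ of $\gamma(t)$, then $z$ detects an integer $j$ nearest to $t$. Indeed, $\|y\|\le5$ and
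$$\langle y,e_j\rangle\ge\psi(\tfrac12)-\tfrac3{14}-7\delta\ge\tfrac12.$$

*Claim.* Let two admissible families agree for $|j|\le l+3$, where $l\ge1$. Suppose that, for both of them, $z$ detects no index with $|j|>l$. Then the two answers at $z$ coincide.

To see this, suppose that one answer is a projection $x$. By (4.1), every point of either curve within $6\delta$ of $v(x)$ has parameter $|t|\le l+1/2$. The curves agree for $|t|\le l+2$, so the two functions $b$ agree near $x$. By Proposition 2.1, $x$ is also the other answer. This proves the claim.

Now choose the $e_j$ independently, with independent coordinates $\pm(m-3)^{-1/2}$ of equal probability. By Hoeffding's inequality, the family fails to be admissible with probability at most
$$(2L+3)^2\mathrm e^{-(m-3)/392}.\tag{4.2}$$
Fix the random choices of the method, and count its output as a last query. There are then $M\le\mathrm e^{m/2000}+1$ queries, and $3M<L-2$ for large $m$.

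Define a simulated run $z_1,\dots,z_M$ as follows. Consider all admissible families that agree with the chosen one for $|j|\le3i+3$ and for which $z_i$ detects no index with $|j|>3i$. Answer $z_i$ by their common answer, or by a fixed answer if there is no such family.

By induction, $z_i$ depends only on the $e_j$ with $|j|\le3i$, and so does $\sigma(0)$. By Hoeffding's inequality again, the probability that some $z_i$ detects an index with $|j|>3i$ is at most
$$M(2L+3)\mathrm e^{-(m-3)/200}.\tag{4.3}$$

Outside the events counted in (4.2) and (4.3), the simulated run is the true run. Its output then detects no index with $|j|\ge L-2$, whereas every $\varepsilon$-solution does, by (4.1) and the definition of $Z$. Both bounds tend to zero as $m\to\infty$. Averaging over the random choices of the method gives an admissible family on which it succeeds with probability less than $1/2$. □

By contrast, suppose that $F$ satisfies $\mathcal A_1$ and has no twist point. Its ordinal potential restricts to one for each $F_E$, and Theorem 3.3 gives a bound that does not involve the dimension.

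### 4.2. $C$ a Set-Valued Mapping

Section 4 of [4] considers the problem

$$\text{(SNVP)}\qquad\text{find }x^*\in C(x^*)\text{ with }-F(x^*)\in N(C(x^*);x^*),$$

whose basic example is a translated set. Here even a potential does not guarantee existence.

**Theorem 4.2.** *Let $H$ be infinite dimensional, assume $\mathcal A_1$, and let $\kappa>0$ and $\eta\in(0,1/4]$. There are a weakly compact $\eta$-round body $S$ and an affine map $a:H\to H$, whose linear part has rank one and norm at most $\kappa$, such that $C(x)=S+a(x)$ satisfies*
$$\inf_{x\in C(x)}d\big(-F(x),N(C(x);x)\big)>0.$$
*The set $\{x:x\in C(x)\}$ is an invertible affine image of $S$.*

*Proof.* Take a three dimensional subspace $E$ and a point $x_0\in E\setminus\{u\}$ at which $F_E$ is differentiable. Choose a plane $P\subset E\cap F(x_0)^\perp$. Let $A$ be the compression of $DF_E(x_0)$ to $P$. It is invertible by strong monotonicity.

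Let $J:P\to P$ be a nonsymmetric linear map of rank one. For small $\lambda>0$ put
$$T=\lambda A^{-1}J\pi_P,\qquad U(y)=y+T(y-x_0).$$
The derivative at $0$ of $P\ni w\mapsto\pi_PF(U(x_0+w))$ is $A+\lambda J$, which is symmetric for at most one $\lambda$. We may therefore choose $\lambda$ so that $x_0$ is a twist point of $F\circ U$, the map $U$ is invertible, and $\|T(I+T)^{-1}\|\le\kappa$.

Theorem 3.4, applied to $F\circ U$, provides $S$. Put $a=I-U^{-1}$, whose linear part is $T(I+T)^{-1}$. Then $x\in C(x)$ if and only if $y=U^{-1}(x)\in S$. In that case $N(C(x);x)=N(S;y)$ and $F(x)=F(U(y))$, so the two residuals are equal. □

## 5. CONCLUSION

For strongly monotone Lipschitz operators on an infinite dimensional Hilbert space, Stampacchia's existence theorem extends to all weakly closed uniformly prox-regular sets exactly when the operator has an ordinal potential. In that case the projection iteration already produces approximate solutions. For any other such operator, an existence theorem needs a further hypothesis, such as the relation between $F$ and $C$ imposed in [4]. Smoothness, weak compactness and $C^1$-closeness to a ball do not suffice, even together.

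We have not determined the best constant $K$ in Theorem 3.2. It also remains open which merely monotone Lipschitz operators admit solutions on all weakly compact round bodies. By Theorem 3.4, the absence of twist points is necessary.
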